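# Discretized Gaussian Covariance Trees Are Faithful

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance graph joins two random variables when they are marginally dependent. A Gaussian distribution whose covariance graph is a tree is known to be faithful to it. Often, however, the variables are recorded only as ordered categories, or after censoring, or with error. Such a recording keeps every independence shown by the graph, but it can create new ones. We prove that on a tree it never does. Whatever the thresholds, each dependence predicted by the tree is present in every stratum of the conditioning variables, with a sign determined by the connecting path. More generally, all discretizations of a Gaussian vector are faithful in every stratum if and only if no pair of its variables has partial correlations of both signs. Both results follow from a structure theorem for truncated Gaussian distributions: the covariance matrix of a Gaussian vector restricted to an arbitrary box is a convex combination of its partial covariance matrices.

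## 1 Introduction

Let $\mathbf X=(X_v,\,v\in V)'$ be a random vector indexed by a finite set $V$. Its *covariance graph* $G_0$ has vertex set $V$, with $u$ and $v$ adjacent when $X_u$ and $X_v$ are dependent. The *covariance global Markov property* (Kauermann, 1996) asks that, for pairwise disjoint $A,B,S\subseteq V$,

$$V\setminus(A\cup B\cup S)\text{ separates }A\text{ and }B\text{ in }G_0\ \Longrightarrow\ \mathbf X_A\perp\!\!\!\perp \mathbf X_B\mid \mathbf X_S. \tag{1}$$

When the converse holds too, the distribution is *covariance faithful*. Malouche and Rajaratnam (2009) proved that a Gaussian distribution is covariance faithful whenever $G_0$ is a forest. Becker, Geiger and Meek (2005) had obtained the counterpart for concentration graphs.

Covariance graphs have a feature that concentration graphs lack. If each coordinate of a Gaussian vector is processed separately, for instance cut into ordered classes, then (1) survives with the same graph. It is therefore natural to ask whether *faithfulness* survives as well.

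In general it does not. Take three standard Gaussian variables with correlations $\rho_{13}=\rho_{23}=1/\sqrt2$ and $\rho_{12}=\sin(\pi/8)$. No marginal or partial correlation vanishes, so the distribution is faithful to the triangle. Put $Y_v=\operatorname{sign}X_v$. The identity $\mathbb E\,Y_uY_v=\frac2\pi\arcsin\rho_{uv}$ and central symmetry give

$$\operatorname{Cov}(Y_1,Y_2\mid Y_3)=\tfrac14-\tfrac12\cdot\tfrac12=0 .$$

As the variables are binary, $Y_1\perp\!\!\!\perp Y_2\mid Y_3$.

We show that this never happens on a forest, and we determine exactly which Gaussian distributions have all their discretizations faithful in every stratum (Theorem 4). The difficulty is that conditioning on discretized variables restricts $\mathbf X$ to a box, where the usual determinantal formulas no longer apply. We overcome it by proving that, for every nonsingular Gaussian vector and all nondegenerate intervals $I_s\ne\mathbb R$,

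$$\operatorname{Cov}(\mathbf X\mid X_s\in I_s,\ s\in S)=\sum_{T\subseteq S}w_T\operatorname{Cov}(\mathbf X\mid \mathbf X_T),\qquad w_T>0,\quad\sum_Tw_T=1 \tag{2}$$

(Theorem 5). As far as covariances are concerned, coarse knowledge of all the variables in $S$ acts like exact knowledge of a random subset of them.

The tree theorem has been extended before by axiomatic methods. Peña (2013) treats graphoids satisfying composition and weak transitivity, and Malouche, Rajaratnam and Rolfs (2013) argue by duality. These results take closure properties of conditional independence as hypotheses, and such properties do not pass in any evident way from a Gaussian vector to its discretizations.

The closest work on signs under truncation is that of Karlin and Rinott (1980a,b), on multivariate totally positive (MTP$_2$) and strongly reverse-rule densities. Those notions impose one weak sign on all pairs at once. After sign changes, the non-strict form of our inequality for forests is a property of the second kind. Our criterion concerns one pair at a time, allows arbitrary signs elsewhere, and gives the strict inequalities that faithfulness requires.

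Identity (2) refines, for boxes, the inequality of Brascamp and Lieb (1976), by which truncation to a convex set decreases a Gaussian covariance matrix. Its analogue with Gaussian weights in place of intervals is an algebraic identity, essentially due to Leamer and Chamberlain (1976). To pass from Gaussian weights to symmetric intervals we use the Laplace transform device from Royen's (2014) proof of the Gaussian correlation inequality; see also Latała and Matlak (2017). To remove the symmetry we use the classical method of duplicate variables (Ginibre, 1970). To our knowledge, (2) and its consequences for faithfulness are new.

Section 2 fixes graph terminology. Section 3 reviews Gaussian covariance graphs and defines recordings. Section 4 states and proves the main results, and Section 5 concludes.

## 2 Graph-theoretic preliminaries

Graphs are finite, simple and undirected. A path $p$ has distinct vertices, and $|p|$ denotes its number of edges. A *forest* is a graph with at most one path between any two vertices. We write $G_W$ for the subgraph of $G$ induced by $W$. A set *separates* $A$ and $B$ if it meets every path from $A$ to $B$.

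**Definition 1.** Let $u\neq v$ and $S\subseteq V\setminus\{u,v\}$. A path from $u$ to $v$ *links them through* $S$ if all its interior vertices lie in $S$.

**Lemma 1.** *Let $A,B,S$ be pairwise disjoint sets of vertices of a graph $G$.*

*(i) The set $V\setminus(A\cup B\cup S)$ fails to separate $A$ and $B$ if and only if some $u\in A$ and $v\in B$ are linked through $S$.*

*(ii) If $u$ and $v$ are linked through $S$, then for some $T\subseteq S$ exactly one path links them through $T$.*

**Proof.** (i) A linking path avoids $V\setminus(A\cup B\cup S)$. Conversely, a shortest path from $A$ to $B$ in $G_{A\cup B\cup S}$ has no interior vertex in $A\cup B$.

(ii) A shortest linking path has no chord. Let $T$ be its interior. ∎

## 3 Gaussian covariance graphs and their recordings

### 3.1 Gaussian covariance graph models

From now on $\mathbf X$ has distribution $P=\mathcal N(\mu,\Sigma)$, where $\Sigma=(\sigma_{uv})$ is positive definite, and $K=\Sigma^{-1}$. The edges of $G_0$ are the pairs with $\sigma_{uv}\neq0$. For a matrix $M$, we write $M(T)$ for a principal submatrix and $|M(T)|$ for its determinant, with $|M(\emptyset)|=1$.

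The *partial covariance matrix* given $T$ is the $V\times V$ matrix

$$\Sigma_{|T}=\operatorname{Cov}(\mathbf X\mid\mathbf X_T)=(\sigma_{uv|T}).$$

We use two standard facts:

$$\Sigma_{|T}\text{ is }K(V\setminus T)^{-1}\text{ padded with zeros},\qquad |K(V\setminus T)|=|K|\,|\Sigma(T)|. \tag{3}$$

For distinct $u,v\notin T$, let $k_{uv|T}$ be the $(u,v)$ entry of $\Sigma(T\cup\{u,v\})^{-1}$. It is also the off-diagonal entry of the inverse of $\operatorname{Cov}((X_u,X_v)'\mid \mathbf X_T)$. Hence $-k_{uv|T}$ and $\sigma_{uv|T}$ have the same sign.

**Theorem 2** (Jones and West, 2005). *Let $M$ be a positive definite matrix indexed by $W$, and let $u\ne v$. Then*

$$(M^{-1})_{uv}=\sum_p(-1)^{|p|}\,m_p\,\frac{|M(W\setminus p)|}{|M|}.$$

*The sum runs over the paths from $u$ to $v$ in the graph of nonzero off-diagonal entries of $M$, and $m_p$ is the product of the entries along $p$.*

Take $M=\Sigma(T\cup\{u,v\})$, and write $\sigma_p$ for the product of the covariances along $p$. Then

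$$\operatorname{sign}\sigma_{uv|T}=\begin{cases}0&\text{if no path links }u,v\text{ through }T,\\(-1)^{|p|+1}\operatorname{sign}\sigma_p&\text{if }p\text{ is the only such path.}\end{cases} \tag{4}$$

**Definition 2.** The distribution $P$ is *sign stable* if there are no $u\neq v$ and $T,T'\subseteq V\setminus\{u,v\}$ with $\sigma_{uv|T}<0<\sigma_{uv|T'}$.

### 3.2 Recorded Gaussian vectors

**Definition 3.** A *recording* of $\mathbf X$ is a vector $\mathbf Y$ with coordinates

$$Y_v=h_v(X_v+\varepsilon_v).$$

Here each $h_v:\mathbb R\to\mathbb R$ is nondecreasing and nonconstant. The errors $\varepsilon_v$ are independent of each other and of $\mathbf X$, and each is either zero or has a log-concave density. A recording is a *discretization* if all errors are zero and each $h_v$ takes finitely many values.

Recordings include rounding, censoring, ordinal probit and logit responses, and exact observation. Different vertices may be recorded in different ways.

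**Proposition 3.** *Every recording satisfies (1) with respect to the covariance graph $G_0$ of $\mathbf X$.*

**Proof.** Put $W=A\cup B\cup S$, and suppose that $V\setminus W$ separates $A$ and $B$. Let $W_1$ be the union of the components of $(G_0)_W$ that meet $A$, and let $W_2=W\setminus W_1$. Then $B\subseteq W_2$, and no edge joins $W_1$ to $W_2$. Hence $\mathbf X_{W_1}\perp\!\!\!\perp\mathbf X_{W_2}$, and so $\mathbf Y_{W_1}\perp\!\!\!\perp\mathbf Y_{W_2}$. This implies $\mathbf Y_A\perp\!\!\!\perp\mathbf Y_B\mid\mathbf Y_S$. ∎

**Definition 4.** A recording is *faithful in every stratum* if, whenever $u$ and $v$ are linked through $S$ in $G_0$, the variables $Y_u$ and $Y_v$ are dependent given $\mathbf Y_S=y$ for almost every $y$.

"Almost every" refers to the law of $\mathbf Y_S$. For a discretization it means every value of positive probability. By Proposition 3 and Lemma 1(i), a recording that is faithful in every stratum has covariance graph $G_0$ and is covariance faithful to it.

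Conditioning on a recording leads to the following operation.

**Definition 5.** A *selection function* is a bounded, nonconstant, log-concave function $\mathbb R\to[0,\infty)$ that is not zero almost everywhere. Given selection functions $f_s$, $s\in S$, put $f(x)=\prod_{s\in S}f_s(x_s)$. We write $P_f$ for the probability measure proportional to $f(x)P(dx)$, and $\operatorname{Cov}_f$ for covariance under $P_f$.

The indicator of a nondegenerate interval other than $\mathbb R$ is a selection function. Every selection function tends to zero at $+\infty$ or at $-\infty$, because its logarithm is concave and nonconstant.

## 4 Covariance faithful recordings of Gaussian trees

We state the two main results first. The proof of Theorem 4 comes at the end of the section, after Theorem 5, some lemmas and an example.

**Theorem 4.** *Let $\mathbf X\sim P=\mathcal N(\mu,\Sigma)$ have covariance graph $G_0$.*

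*(i) If $G_0$ is a forest, then every recording $\mathbf Y$ is faithful in every stratum. More precisely, let the path $p$ link $u$ and $v$ through $S$. Then, for almost every $y$,*

$$(-1)^{|p|+1}\sigma_p\;\operatorname{Cov}\big(\mathbf 1\{Y_u>t\},\mathbf 1\{Y_v>t'\}\mid\mathbf Y_S=y\big)>0$$

*for all $t,t'$ such that $\mathbb P(Y_u>t)$ and $\mathbb P(Y_v>t')$ lie in $(0,1)$.*

*(ii) For arbitrary $G_0$, all discretizations of $\mathbf X$ are faithful in every stratum if and only if $P$ is sign stable.*

*(iii) All recordings of $\mathbf X$ are faithful in every stratum if and only if $P$ is sign stable and covariance faithful.*

*(iv) Every graph that is not a forest is the covariance graph of a Gaussian distribution that is not sign stable.*

**Theorem 5.** *For any selection functions $f_s$, $s\in S$, there are weights $w_T>0$, $T\subseteq S$, with sum one, such that*

$$\operatorname{Cov}_f(\mathbf X)=\sum_{T\subseteq S}w_T\,\Sigma_{|T}.$$

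We begin with centered vectors and symmetric boxes. This is the step that follows Royen's method. For $r\in[0,\infty)^S$, put

$$C_r=\{x\in\mathbb R^V:\ x_s^2/2\le r_s\text{ for all }s\in S\}.$$

**Lemma 6.** *Let $\xi\sim\mathcal N(0,\Sigma)$ and $S\ne\emptyset$. There are continuous functions $F_T:(0,\infty)^S\to(0,\infty)$, $T\subseteq S$, such that for all $r\in(0,\infty)^S$,*

$$\mathbb P(\xi\in C_r)=\sum_{T\subseteq S}|\Sigma(T)|\,F_T(r),\qquad \mathbb E\big[\xi\xi'\,\mathbf 1\{\xi\in C_r\}\big]=\sum_{T\subseteq S}|\Sigma(T)|\,F_T(r)\,\Sigma_{|T}. \tag{5}$$

**Proof.** *Step 1: Gaussian weights.* Let $\lambda\in(0,\infty)^S$, and let $\Lambda$ be the diagonal matrix with entries $\lambda_s$ on $S$ and zeros elsewhere. Put

$$\lambda_T=\prod_{s\in T}\lambda_s,\qquad \Delta=|K+\Lambda|/|K|.$$

Every $V\times V$ matrix $M$ satisfies $|M+\Lambda|=\sum_{T\subseteq S}\lambda_T|M(V\setminus T)|$. Apply this to $M=K+taa'$, where $a\in\mathbb R^V$. The matrix determinant lemma and (3) give

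$$\Delta\,\big(1+t\,a'(K+\Lambda)^{-1}a\big)=\sum_T\lambda_T|\Sigma(T)|\,\big(1+t\,a'\Sigma_{|T}a\big).$$

Comparing coefficients of $t$ and evaluating the Gaussian integrals, we obtain

$$
\begin{aligned}
\mathbb E\big[e^{-\xi'\Lambda\xi/2}\big]&=\Delta^{-1/2}=\Delta^{-3/2}\sum_T\lambda_T|\Sigma(T)|,\\
\mathbb E\big[(a'\xi)^2e^{-\xi'\Lambda\xi/2}\big]&=\Delta^{-1/2}a'(K+\Lambda)^{-1}a=\Delta^{-3/2}\sum_T\lambda_T|\Sigma(T)|\,a'\Sigma_{|T}a .
\end{aligned}\tag{6}
$$

*Step 2: the functions $F_T$.* Take three independent copies of $\xi$. Let $\eta_s\in\mathbb R^3$ collect their $s$-th coordinates, and put $Z_s=\|\eta_s\|^2/2$ for $s\in S$. By (6), $\mathbb E\,e^{-\lambda'Z}=\Delta^{-3/2}$.

The family $(\eta_s)_{s\in S}$ has a positive continuous density $\gamma$. Polar coordinates show that $Z$ has density

$$q(z)=\prod_{s\in S}\sqrt{2z_s}\ \int_{(\mathbb S^2)^S}\gamma\big((\sqrt{2z_s}\,\omega_s)_{s\in S}\big)\,d\omega .$$

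This function is continuous on $[0,\infty)^S$ and positive on the interior. Define

$$F_T(r)=\int_{\prod_{s\in S\setminus T}(0,r_s)}q(r_T,z)\,dz ,$$

with $F_S=q$. Each $F_T$ is continuous and positive, and Tonelli's theorem gives

$$\int_{(0,\infty)^S}e^{-\lambda'r}F_T(r)\,dr=\frac{\lambda_T}{\lambda_S}\,\Delta^{-3/2}. \tag{7}$$

*Step 3: inversion.* For any measurable $H\ge0$, Tonelli's theorem also gives

$$\int_{(0,\infty)^S}e^{-\lambda'r}\,\mathbb E\big[H(\xi)\mathbf 1\{\xi\in C_r\}\big]\,dr=\frac1{\lambda_S}\,\mathbb E\big[H(\xi)e^{-\xi'\Lambda\xi/2}\big].$$

Take $H=1$ and $H(x)=(a'x)^2$. By (6) and (7), the two sides of the first identity in (5) have the same finite Laplace transform on $(0,\infty)^S$. So do the two sides of the second, evaluated as quadratic forms at $a$. All these functions of $r$ are nonnegative and continuous, so (5) follows from uniqueness of Laplace transforms. ∎

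**Proof of Theorem 5.** The case $S=\emptyset$ is trivial. Otherwise rescale so that each $f_s\le1$, and put $c=\mathbb E f(\mathbf X)>0$. Let $\mathbf X^*$ be an independent copy of $\mathbf X$, and set

$$M=\frac{\mathbf X+\mathbf X^*}2,\qquad \xi=\frac{\mathbf X-\mathbf X^*}{\sqrt2}.$$

Then $\xi\sim\mathcal N(0,\Sigma)$ is independent of $M$. A covariance matrix is half the second moment matrix of the difference of two independent copies. Therefore

$$c^2=\mathbb E[f(\mathbf X)f(\mathbf X^*)],\qquad c^2\operatorname{Cov}_f(\mathbf X)=\mathbb E[\xi\xi'f(\mathbf X)f(\mathbf X^*)]. \tag{8}$$

We have $f(\mathbf X)f(\mathbf X^*)=\prod_sg_s(M_s,\xi_s)$, where

$$g_s(m,t)=f_s(m+t/\sqrt2)\,f_s(m-t/\sqrt2).$$

As a function of $t$, this is even and log-concave. It tends to zero as $|t|\to\infty$, since one factor does and the other is bounded. So for $\theta\in(0,1)$ the set $\{t:g_s(m,t)>\theta\}$ is a bounded symmetric interval, possibly empty. Write its length as $2\sqrt{2r_s(m,\theta)}$. The function $r_s$ is measurable by Fubini's theorem.

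Let $\Theta_s$, $s\in S$, be independent uniform variables on $(0,1)$, independent of $(\mathbf X,\mathbf X^*)$, and put $R_s=r_s(M_s,\Theta_s)$. The vector $R$ is independent of $\xi$. We have $g_s(m,t)=\mathbb P(g_s(m,t)>\Theta_s)$, and endpoints of intervals are immaterial because $\xi$ has a density. Thus (8) becomes

$$c^2=\mathbb P(\xi\in C_R),\qquad c^2\operatorname{Cov}_f(\mathbf X)=\mathbb E\big[\xi\xi'\mathbf 1\{\xi\in C_R\}\big].$$

Let $D$ be the event that all the $R_s$ are positive. Its complement contributes nothing to either expression, so $c>0$ forces $\mathbb P(D)>0$. Condition on $R$, apply Lemma 6, and put

$$w_T=c^{-2}\,|\Sigma(T)|\;\mathbb E[F_T(R);D]>0 .$$

The first identity in (5) shows that these weights are finite and sum to one. The second gives the stated formula. ∎

Theorem 5 is sharp in the following sense. For $a\in(0,\infty)^S$, let $B_a=\prod_{s\in S}[\mu_s-a_s,\mu_s+a_s]$.

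**Proposition 7.** *(i) Fix $T\subseteq S$. Let $a_s\to0$ for $s\in T$ and $a_s\to\infty$ for $s\in S\setminus T$. Then the law of $\mathbf X$ given $\mathbf X_S\in B_a$ converges to $\mathcal N(\mu,\Sigma_{|T})$, together with its first two moments.*

*(ii) As the $I_s$ range over nondegenerate intervals other than $\mathbb R$, the values of $\operatorname{Cov}(X_u,X_v\mid X_s\in I_s,\ s\in S)$ fill exactly the open interval*

$$\Big(\min_{T\subseteq S}\sigma_{uv|T},\ \max_{T\subseteq S}\sigma_{uv|T}\Big),$$

*which is to be read as a single point if its ends coincide.*

**Proof.** (i) Write $\mathbf X=\mu+L(\mathbf X_T-\mu_T)+\zeta$, where $L$ is a fixed matrix and $\zeta\sim\mathcal N(0,\Sigma_{|T})$ is independent of $\mathbf X_T$. Impose first the constraints indexed by $T$. Then $\zeta$ keeps its law, and the middle term tends to zero uniformly. The remaining constraints have conditional probability tending to one, and fourth moments stay bounded. Imposing them therefore changes neither the limiting law nor the limits of the first two moments.

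(ii) Theorem 5 shows that all values lie in the stated set. The covariance given $\mathbf X_S\in B_a$ is continuous on the connected set $(0,\infty)^S$, and by (i) it comes arbitrarily close to both ends. ∎

Covariances of the latent variables do not settle whether $Y_u$ and $Y_v$ are independent. We therefore apply Theorem 5 again, this time to the shape of the joint density.

**Lemma 8.** *Let $f_s$, $s\in S$, be selection functions, and let $U\subseteq V\setminus S$ be nonempty. Under $P_f$, the vector $\mathbf X_U$ has a positive smooth density $\pi$. For every $x\in\mathbb R^U$ there are weights $w_T(x)>0$, with sum one, such that*

$$-\nabla^2\log\pi(x)=\sum_{T\subseteq S}w_T(x)\,\operatorname{Cov}(\mathbf X_U\mid\mathbf X_T)^{-1}.$$

**Proof.** By marginalizing and translating, we may assume that $V=U\cup S$ and $\mu=0$. Then

$$\pi(x)\ \propto\ e^{-x'K_{UU}x/2}\int_{\mathbb R^S}e^{-x'K_{US}z-z'K_{SS}z/2}f(z)\,dz .$$

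The integral is a positive Laplace transform that is finite everywhere, so it is smooth. Differentiating twice gives

$$-\nabla^2\log\pi(x)=K_{UU}-K_{US}\,\Gamma(x)\,K_{SU},$$

where $\Gamma(x)$ is the covariance matrix of the probability density in $z$ proportional to the integrand. That density is a Gaussian density with concentration matrix $K_{SS}$, reweighted by $f$. By Theorem 5 and (3), $\Gamma(x)$ is a convex combination, with positive weights $w_T(x)$, of the matrices $K(S\setminus T)^{-1}$ padded with zeros.

With $Q=S\setminus T$, the matrix multiplying $w_T(x)$ in $-\nabla^2\log\pi(x)$ is thus

$$K_{UU}-K_{UQ}K_{QQ}^{-1}K_{QU}.$$

This is the inverse of the $U$-block of $K(U\cup Q)^{-1}$. By (3), that block is $\operatorname{Cov}(\mathbf X_U\mid\mathbf X_T)$. ∎

**Lemma 9.** *Let $\mathbf Y$ be a recording, let $u,v\notin S$ be distinct, and let $\kappa\in\{-1,1\}$ satisfy $\kappa\,\sigma_{uv|T}\ge0$ for all $T\subseteq S$. Assume one of the following:*

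*(a) $\sigma_{uv|S}\ne0$;*

*(b) $\mathbf Y$ is a discretization, and $\sigma_{uv|T}\neq0$ for some $T\subseteq S$.*

*Then, for almost every $y$ and all $t,t'$ as in Theorem 4(i),*

$$\kappa\operatorname{Cov}\big(\mathbf 1\{Y_u>t\},\mathbf 1\{Y_v>t'\}\mid\mathbf Y_S=y\big)>0 .$$

**Proof.** *Step 1: the law in a stratum.* Each nonempty level set of $h_s$ is either a point or one of countably many nondegenerate intervals, none equal to $\mathbb R$. Observing $Y_s$ therefore reveals either that $X_s+\varepsilon_s$ lies in such an interval $I_s$, or its exact value $z_s$.

Partition the sample space into the countably many $\mathbf Y_S$-measurable events that specify, for each $s\in S$, which alternative occurs and, in the first case, which interval. On one such event, let $S_0$ be the set of $s$ for which $\varepsilon_s$ is identically zero and the exact value is revealed.

By Bayes' formula, for almost every $y$ the conditional law of $\mathbf X_{V\setminus S_0}$ is obtained by conditioning $P$ on $\mathbf X_{S_0}=z_{S_0}$ and then reweighting by one factor for each $s\in S\setminus S_0$. According to the alternative, this factor is

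$$f_s(x)=\mathbb P(x+\varepsilon_s\in I_s)\qquad\text{or}\qquad f_s(x)=\varphi_s(z_s-x),$$

where $\varphi_s$ is the density of $\varepsilon_s$. Both are log-concave, the first because convolution preserves log-concavity (Prékopa, 1973). Both are bounded, are positive on a set of positive measure, and tend to zero at one end of the line at least. So they are selection functions.

Apply Lemma 8 to the conditioned Gaussian, with $U=\{u,v\}$. Given $\mathbf Y_S=y$, the pair $(X_u,X_v)$ has a positive smooth density $\pi$ satisfying

$$\frac{\partial^2\log\pi}{\partial x_u\,\partial x_v}(x)=-\sum_{S_0\subseteq T\subseteq S}w_T(x,y)\,k_{uv|T},\qquad w_T(x,y)>0. \tag{9}$$

By hypothesis, $-\kappa\,k_{uv|T}\ge0$ for every $T\subseteq S$. Under (a), the term $T=S$ is nonzero. Under (b), $S_0=\emptyset$ almost surely, so all $T\subseteq S$ occur and again some term is nonzero. Hence $\kappa\,\partial_u\partial_v\log\pi>0$ on all of $\mathbb R^2$.

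*Step 2: passing to the recorded pair.* Put

$$\alpha(x)=\mathbb P(h_u(x+\varepsilon_u)>t),\qquad \beta(x)=\mathbb P(h_v(x+\varepsilon_v)>t').$$

The sets $\{h_u>t\}$ and $\{h_v>t'\}$ are half-lines, so $\alpha$ and $\beta$ are nondecreasing with limits $0$ and $1$. The errors $\varepsilon_u,\varepsilon_v$ are independent of each other and of $(\mathbf X,\mathbf Y_S)$. The covariance in the statement therefore equals $\operatorname{Cov}_\pi(\alpha(X_u),\beta(X_v))$.

We use Chebyshev's identity

$$2\operatorname{Cov}(g_1(Z),g_2(Z))=\mathbb E\big[(g_1(Z)-g_1(Z^*))(g_2(Z)-g_2(Z^*))\big],$$

where $Z^*$ is an independent copy of $Z$. It shows that the covariance is positive when $Z$ has a positive density, $g_1$ is bounded, nondecreasing and nonconstant, and $g_2$ is integrable and strictly increasing.

For $x<x'$, let $\ell$ be the ratio of the conditional densities of $X_v$ given $X_u=x'$ and given $X_u=x$. By Step 1, $\kappa\ell$ is strictly increasing. Put $m(x)=\mathbb E_\pi[\beta(X_v)\mid X_u=x]$. Then

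$$\kappa\,\big(m(x')-m(x)\big)=\operatorname{Cov}_\pi\big(\beta(X_v),\kappa\ell(X_v)\mid X_u=x\big)>0 .$$

So $\kappa m$ is strictly increasing. A second use of Chebyshev's identity gives

$$\kappa\operatorname{Cov}_\pi(\alpha(X_u),\beta(X_v))=\operatorname{Cov}_\pi(\alpha(X_u),\kappa m(X_u))>0 .\qquad∎$$

**Example 1.** Consider the tree used as an illustration by Malouche and Rajaratnam (2009), with edges $12,23,34,35,46,57,78$. Take unit variances and covariance $\rho\in(0,1/3)$ on each edge. Let $u=1$, $v=7$ and $S=\{2,3,4,5\}$.

The path from $1$ to $7$ has interior $\{2,3,5\}$. By (4), fourteen of the sixteen partial covariances $\sigma_{17|T}$, $T\subseteq S$, vanish. The other two are

$$\sigma_{17|235}=-\frac{\rho^4}{1-2\rho^2},\qquad\sigma_{17|2345}=-\frac{\rho^4}{1-3\rho^2}.$$

By Proposition 7, the covariances of $X_1$ and $X_7$ over all strata of all discretizations of $\mathbf X_S$ fill exactly the interval $\big(-\rho^4/(1-3\rho^2),\,0\big)$. By Lemma 9, $Y_1$ and $Y_7$ are negatively dependent in each stratum. Since zero is an endpoint of the interval, the strict positivity of the weights in Theorem 5 is essential.

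**Proof of Theorem 4.** Thresholds $t,t'$ as in (i) always exist, since each $h_v$ is nonconstant and $X_v+\varepsilon_v$ has a positive density. So the conclusion of Lemma 9 implies dependence in almost every stratum.

*Proof of (i).* In a forest, $p$ is the only path from $u$ to $v$. Put $\kappa=(-1)^{|p|+1}\operatorname{sign}\sigma_p$. By (4), $\sigma_{uv|T}$ has sign $\kappa$ if $T$ contains the interior of $p$, and is zero otherwise. In particular $\sigma_{uv|S}\ne0$, and Lemma 9(a) applies.

*Proof of (ii).* Suppose that $P$ is sign stable, and let $u,v$ be linked through $S$. By Lemma 1(ii) and (4), $\sigma_{uv|T}\neq0$ for some $T\subseteq S$. Lemma 9(b) applies, with $\kappa$ the sign of this number.

Conversely, suppose that $\sigma_{uv|T}<0<\sigma_{uv|T'}$, and put $S=T\cup T'$. By (4), $u$ and $v$ are linked through $S$. The function

$$\psi(a)=\mathbb P(X_u>\mu_u,\ X_v>\mu_v\mid\mathbf X_S\in B_a)-\tfrac14$$

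is continuous on $(0,\infty)^S$. A centered Gaussian pair with correlation $\rho$ falls in the positive quadrant with probability $\frac14+\frac1{2\pi}\arcsin\rho$. Proposition 7(i), applied to $T$ and to $T'$, therefore shows that $\psi$ takes both signs. Hence $\psi(a)=0$ for some $a$.

Cut each $X_s$, $s\in S$, into three classes at $\mu_s\pm a_s$, and cut every other variable into two classes at its mean. In the stratum $\mathbf X_S\in B_a$, central symmetry gives each value of $Y_u$ and of $Y_v$ probability $\frac12$. Since $\psi(a)=0$, these two binary variables are independent in that stratum.

*Proof of (iii).* If $P$ is covariance faithful and $u,v$ are linked through $S$, then $\sigma_{uv|S}\neq0$. If $P$ is also sign stable, Lemma 9(a) applies. Conversely, sign stability is necessary by (ii), and faithfulness is necessary because $\mathbf X$ is a recording of itself.

*Proof of (iv).* Choose a chordless cycle and an edge $uv$ on it, and let $T$ consist of the other vertices of the cycle. Fix $0<\delta<1/|V|$. Let $\Sigma$ have unit diagonal, the entry $\tau$ on $uv$, the entry $\delta$ on every other edge, and zeros elsewhere. For $|\tau|<\delta$ it is positive definite by diagonal dominance.

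The Schur complement formula gives $\sigma_{uv|T}=\tau+b$, where $b$ does not depend on $\tau$. At $\tau=0$ exactly one path links $u$ and $v$ through $T$, so $b\ne0$ by (4). Choose $\tau$ of sign opposite to $b$, with $0<|\tau|<\min(\delta,|b|)$. Then $\Sigma$ has the prescribed graph, while $\sigma_{uv|\emptyset}$ and $\sigma_{uv|T}$ have opposite signs. ∎

**Remark.** Sign stability reaches well beyond forests. Suppose that sign changes of the variables make all off-diagonal covariances nonpositive, as they do for a bipartite $G_0$ with positive edge covariances. Then all terms in Theorem 2 are positive, so $P$ is sign stable and faithful. The same two properties hold for $\Sigma=I+\delta A$ with small $\delta\neq0$, whenever the symmetric matrix $A$ has no zero off-diagonal entry. If $A$ has both a triangle with positive product and one with negative product, no sign change makes this distribution MTP$_2$ or makes all its correlations nonpositive.

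**Remark.** The duality between covariance trees and concentration trees does not survive discretization. Suppose that the graph of $K$ is a tree. Theorem 2, applied to $K(V\setminus T)$, shows that $P$ is sign stable and that $G_0$ is complete. By Theorem 4(ii), in any discretization every pair of variables is dependent in every stratum of every conditioning set. Thus a covariance tree keeps exactly its conditional independences, while a concentration tree loses all of them. That coarsening can destroy a conditional independence is well known; see, for example, Fallat et al. (2017).

## 5 Conclusion

Gaussian covariance forests remain faithful under arbitrary monotone discretization, censoring and independent log-concave measurement error, with no exceptional parameters or thresholds. For a general covariance graph, a discretization can cancel a dependence within a stratum exactly when two ordinary partial correlations of that pair already disagree in sign.

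The underlying fact, Theorem 5, involves no graph and has other uses. For example, it shows that the slope of $X_v$ on $X_u$ within a stratum of discretized covariates $\mathbf X_S$ is a weighted average of the $2^{|S|}$ partial slopes $\sigma_{uv|T}/\sigma_{uu|T}$, with weights proportional to $w_T\sigma_{uu|T}$. This bounds the effect of stratifying on any number of correlated Gaussian covariates, without knowledge of the cut points.

Our characterization concerns faithfulness in every stratum. For ordinary faithfulness of all discretizations, sign stability is sufficient, and we leave the exact condition open.
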